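# The Price of an Intervention: How Far Distribution Design Can Shorten a Blind Jump

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a learner gain by redesigning its training inputs? We study support recovery for a fixed, fully detectable junta link on a finite alphabet, using $R$ batches of statistical queries (SQs). A design of budget $H$ may keep an $e^{-H}$ fraction of the natural inputs and then edit $H$ of the $n$ coordinates. If each query may use its own design, the optimal cost $q/\tau^2$ is $\Theta((n/H)^{k_R})$ for budgets from a constant up to $n^{1-\varepsilon}$. When edits introduce no new symbols, $k_R$ is the batch-leap width of the unmodified problem. Design then changes the base of the cost and preserves the round hierarchy. For a single passive design and $H\ge C\log n$, we determine the cost within a factor $O(\log^2 n)$. Its exponent is a second width, in which each use of a new symbol costs one extra unit. For Boolean staircases of fixed depth and block width between $\omega(\log\log n)$ and $o(n)$, we find the exact exponential cost under the best design of any fixed min-entropy rate strictly between zero and one. Two examples mark the limits of the law. An averaged budget caps the exponent, and on infinite alphabets a square-integrable likelihood ratio does not suffice.

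## 1 Introduction

A hierarchical target can become easier in two ways: the learner can interact for more rounds, or it can train on better inputs. The blind-jump paper (Anonymous, 2027) settles the first resource for product inputs. With $R$ batches, support recovery costs $\Theta(n^{\mathrm{BLeap}_R})$, where $\mathrm{BLeap}_R$ is the number of coordinates that must be located at once. For the second resource it gives an example. Perturbing the amplitude of every coordinate lets $n$ nonadaptive queries recover a block staircase. This leaves open how large an intervention is needed, and what the best intervention of a given size can achieve.

A parity suggests the exchange rate. Give independent signs the means $\lambda s_1,\dots,\lambda s_n$, where $s\in\{\pm1\}^n$. Then

$$\mathbb E\,\chi_B(X)=\lambda^{|B|}\chi_B(s). \tag{1}$$

The bias removes $H\asymp n\lambda^2$ nats of entropy. Resolving (1) for a block of width $k$ therefore has the schematic price

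$$\lambda^{-2k}\asymp (n/H)^k. \tag{2}$$

A general design has many other options. It can impose parity checks, inspect an input before deciding what to edit, and react to earlier answers. We prove that none of these improves on (2).

### 1.1 Results and contributions

We call a learner a *curriculum* if it attaches a design to each query, and *passive* if it fixes one design in advance. A symbol is *novel* if it never occurs in natural inputs.

**Theorem 1.1 (The price of an intervention, informal).** *Fix a fully detectable link on a finite alphabet and a number $R$ of batches.*

*(i) The best curriculum of budget $H$ costs $\Theta((n/H)^{k_R})$ for $C\le H\le n^{1-\varepsilon}$.*

*(ii) The best passive design costs $(n/H)^{k_R^{\rm pas}}$, within a factor $O(\log^2n)$, for $C\log n\le H\le n$.*

*(iii) Both widths are given by explicit closure rules. Without novel symbols, both equal $\mathrm{BLeap}_R$.*

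Selecting each input from a pool of polynomial size is a design of budget $O(\log n)$, so it saves only a polylogarithmic factor. Without novel symbols, reducing a cost of $n^k$ to $O(n)$ requires budget $\Omega(n^{1-1/k})$. With a novel amplitude, a curriculum brings a fixed staircase down to cost $O(n)$ using a constant number of edits per example (Corollary 3.3). The drop in exponent under the amplitude design is thus due to its new symbols.

Theorem 3.4 identifies the exact base when the block width grows. Propositions 3.5 and 3.6 show what happens when the budget or the alphabet assumption is relaxed.

## 2 Designs, Queries, and Witnesses

### 2.1 Links and budgeted designs

Let $\mathcal X$ be a finite alphabet and let $\mu$ be a law on it that is not a point mass. Symbols with $\mu(a)>0$ are *natural*, and the others are *novel*. A known link assigns a label law $\rho(\cdot\mid z)$ to each $z\in\mathcal X^P$. The label space is any standard Borel space. For an unknown injection $\iota:[P]\hookrightarrow[n]$, the input $x$ receives a label from $\rho(\cdot\mid x_{\iota(1)},\dots,x_{\iota(P)})$. The task is to output $\iota([P])$.

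**Definition 2.1 (Design).** A design is a joint law of a source input $X^0$ and a training input $X$ in $\mathcal X^n$, where $X^0$ has a density $f$ with respect to $\mu^n$. It has *budget $H$* if, almost surely,

$$f(X^0)\le e^H\qquad\text{and}\qquad d(X^0,X)\le H,$$

where $d$ is Hamming distance. A design with $X=X^0$ is a *filter*.

The label is generated from $X$, after editing. A design need not be a product law or efficiently samplable.

### 2.2 Batched queries

Let $\bar\rho$ be the uniform average of $\rho(\cdot\mid z)$ over $z\in\mathcal X^P$. A query consists of a design and a function $\phi(x,y)$. If $\nu$ is the law of $X$, a legal answer is within $\tau\|\phi\|_{L_2(\nu\otimes\bar\rho)}$ of $\mathbb E\,\phi(X,Y)$. For $\nu=\mu^n$ with full support, this is the full-SQ oracle of Anonymous (2027), up to constants in the norm.

A learner submits at most $q$ queries in $R$ batches, and commits to each batch before seeing its answers. Its designs depend on the target only through earlier answers. It must succeed with probability at least $2/3$ for every injection and every legal oracle.

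Write $\mathrm{Cur}_R(n,H)$ for the infimum of $q/\tau^2$, with $\tau\le1$, over curricula of budget $H$. Write $\mathrm{Pas}_R(n,H)$ for the same infimum over passive learners. A passive learner may choose its design at random.

### 2.3 Two carrier closures

For $V\subseteq[P]$, let $\rho(\cdot\mid z_V)$ be the label law when the coordinates in $V$ are set to $z_V$ and the others are drawn from $\mu$. For $z\in\mathcal X^U$, define the signed measure

$$\rho_z=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\rho(\cdot\mid z_V). \tag{3}$$

A *witness* is a pair $(U,z)$ with $U\ne\varnothing$ and $\rho_z\neq0$. Let $N(z)\subseteq U$ be the positions where $z$ is novel. We assume *full detectability*: every latent coordinate belongs to a witness.

Given a set $A\subseteq[P]$ of known coordinates, called the carrier, a witness has two loads:

$$\text{curriculum load}=|U\setminus A|,\qquad \text{passive load}=|U\setminus A|+|N(z)|. \tag{4}$$

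A wave of width $k$ adds to $A$ the set $U$ of every witness whose load is at most $k$.

**Definition 2.2 (Design widths).** The widths $k_R$ and $k_R^{\rm pas}$ are the least $k$ for which $R$ waves take $\varnothing$ to $[P]$, under the curriculum load and the passive load respectively.

Without novel symbols, the witness sets are the detectable sets of Joshi et al. (2024); see Lemma E.1 of Anonymous (2027). In that case $k_R=k_R^{\rm pas}=\mathrm{BLeap}_R$.

## 3 Main Results

Constants $c,C>0$ depend only on the fixed parameters, and $n$ is sufficiently large.

### 3.1 Curricula: the budget divides the dimension

**Theorem 3.1 (Curriculum law).** *Fix $R$ and a fully detectable link on a finite alphabet. For $P\le H\le n$,*

$$c\Big(\frac nH\Big)^{k_R}\le \mathrm{Cur}_R(n,H)\le C\Big(\frac nH\Big)^{k_R}\frac{\log n}{\log(en/H)}.$$

*The upper bound is deterministic and uses only edits, bounded queries, and constant tolerance. For fixed $\varepsilon>0$ and $H\le n^{1-\varepsilon}$, the two sides agree up to a constant.*

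In this range, the round separations for finite alphabets survive all designs that stay on the natural alphabet. For example, the two Boolean chains in Proposition D.7 of Anonymous (2027) cost $(n/H)^3$ and $(n/H)^4$ with two batches. With three batches they cost $(n/H)^3$ and $(n/H)^2$.

### 3.2 Passive designs: novel symbols add to the width

**Theorem 3.2 (Passive law).** *Under the same assumptions, for $C\log n\le H\le n$,*

$$c\Big(\frac nH\Big)^{k_R^{\rm pas}}\le \mathrm{Pas}_R(n,H)\le C\Big(\frac nH\Big)^{k_R^{\rm pas}}\log^2n.$$

*The upper bound uses $O(\log n)$ queries. Its design depends only on $(\mathcal X,\mu,P,n,H)$.*

Without novel symbols, one passive design is therefore nearly as good as every curriculum. With novel symbols, the widths can be far apart. Let $e$ be novel, and let a sign label have mean $P^{-1}\sum_{t=1}^P\mathbf 1\{z_1=\dots=z_t=e\}$. Its witnesses are the prefixes filled with $e$. Hence $k_P=1$ and $k_P^{\rm pas}=P+1$.

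The *hidden-rung model* of Anonymous (2027) has disjoint unknown blocks $B_1,\dots,B_D$ of size $b$. With $A_t=B_1\cup\dots\cup B_t$, its label is

$$Y=a\prod_{i\in A_T}X_i+\epsilon,\qquad T\sim\mathrm{Unif}[D],\quad \epsilon\sim N(0,\sigma^2). \tag{5}$$

Here $a\ne0$ and $\sigma>0$ are known, and $T$ is unobserved and redrawn for each example. The natural inputs are fair signs.

**Corollary 3.3 (Optimal interventions for hidden rungs).** *Fix $b,D,R,a,\sigma$. On the alphabet $\{\pm1\}$, both widths equal $b\lceil D/R\rceil$. On any strictly larger finite real alphabet,*

$$k_R=1,\qquad k_R^{\rm pas}=\min\{2,\ b\lceil D/R\rceil\}.$$

*Proof.* The natural witness sets are the prefixes, by (12) below. A wave of width $k$ on these sets advances $\lfloor k/b\rfloor$ blocks, which gives the first claim.

Now set an active coordinate to a novel value $r$. This changes $\mathbb EY^2$ by a positive multiple of $r^2-1\ne0$. Every singleton is thus a witness, of curriculum load one and passive load two. A passive wave of width one can gain coordinates only through natural witnesses. ∎

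The two-radius design of Anonymous (2027) edits all $n$ coordinates, and its learner has cost $\Theta(n)$ at fixed parameters. A curriculum attains that cost with $bD$ edits. A passive design attains it with budget $\sqrt n\log n$, and needs budget $\Omega(\sqrt n)$ when $b\lceil D/R\rceil\ge2$.

### 3.3 Growing width: entropy fixes the base

Constant factors in the base matter when $b$ grows. Let $h(u)$ be the entropy, in nats, of a sign with mean $u$.

**Theorem 3.4 (Sharp entropy–cost curve).** *Consider (5) on $\{\pm1\}^n$. Fix $D,R,a,\sigma$ and $\xi\in(0,1)$. Suppose $b/\log\log n\to\infty$ and $b/n\to0$. Allow every training law with $\max_x\nu(x)\le e^{-nh(\xi)}$. For both curricula and passive learners, the optimal $R$-batch cost is*

$$\xi^{-(2+o(1))\,b\lceil D/R\rceil}.$$

The case $D=1$ is a noisy parity. In this range of $b$, the best design of a fixed entropy rate gives polynomial cost exactly when $b=O(\log n)$.

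### 3.4 Boundaries: averaged budgets and infinite alphabets

An averaged budget permits rare but drastic interventions. The next result quantifies their value.

**Proposition 3.5 (Moment budgets).** *In the setting of Theorem 3.1, fix $p\ge1$ and let $C\le H\le n$. Allow every design with*

$$\mathbb E\big(\log_+f(X^0)+d(X^0,X)\big)^p\le H^p.$$

*The optimal curriculum cost is $(n/H)^{\min\{p,k_R\}}$ within a factor $O(\log n)$.*

*Without novel symbols, and to the same accuracy, the constraint $\mathrm{KL}(\nu\|\mu^n)\le H$ gives exponent $1$. The constraint $\log(1+\chi^2(\nu\|\mu^n))\le H$ gives exponent $\mathrm{BLeap}_R$.*

The law $n^{\mathrm{BLeap}_R}$ for unmodified inputs needs only a square-integrable likelihood ratio. Its extension to designs needs more.

**Proposition 3.6 (Infinite alphabets).** *Let the alphabet be standard Borel, allow only filters, and take $\bar\rho$ to be the natural label marginal. Let $L$ be the density of the natural latent law with respect to $\mu^P\otimes\bar\rho$.*

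*(i) For a fixed fully detectable link with bounded $L$, the bounds of Theorems 3.1 and 3.2 hold with exponent $\mathrm{BLeap}_R$, for $C\le H\le n$ and $C\log n\le H\le n$ respectively.*

*(ii) For every $P\ge3$, some link has $L\in L_2$ and $\mathrm{BLeap}_R=P$ for all $R$, yet one filter of budget $O(\log n)$ permits one-batch recovery at cost $O(n^2\log n)$.*

## 4 Constructive Recovery Algorithms

The laws $\rho(\cdot\mid z)$ span a finite-dimensional space. Fix a finite family $\mathcal T$ of label events whose measures determine each element of that space. Both algorithms maintain a set $K$ of certified coordinates, initially empty.

**Algorithm 4.1 (GroupEdit).** Fix several partitions of $[n]$ into groups of size $O(H)$. In each batch, do the following for each partition.

1. Split off the coordinates of $K$ as singleton cells. The remaining parts of the groups are the other cells.
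2. Form every *probe*. A probe selects at most $P$ cells, of which at most $k_R$ lie outside $K$, and overwrites each with one repeated symbol.
3. Query the probabilities of the events in $\mathcal T$ under each probe.
4. Flag a cell if adding it to some probe gives a probe with a different label law.

Add to $K$ each coordinate whose cell is flagged in a majority of the partitions.

The passive learner uses faint patterns. Put $\lambda^2=cH/n$. For $s\in\mathcal X\cup\{*\}$, define

$$\mu_s=(1-w_s)\mu+w_s\delta_s,\qquad w_s=\begin{cases}0&s=*,\\ \lambda&s\text{ natural},\\ \lambda^2&s\text{ novel}.\end{cases} \tag{6}$$

**Algorithm 4.2 (FaintPatterns).** Fix $M=O(\log n)$ patterns $s^1,\dots,s^M\in(\mathcal X\cup\{*\})^n$. Train on the uniform mixture of the laws $\nu_j=\bigotimes_i\mu_{s^j_i}$, truncated to meet the budget. Let $\hat\jmath(x)$ maximize $\nu_j(x)$. In each batch, query

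$$\phi_{j,V,E}(x,y)=\frac{M\,\mathbf 1\{\hat\jmath(x)=j,\ x_V=s^j_V,\ y\in E\}}{\nu_j(X_V=s^j_V)} \tag{7}$$

for every $j$, every $E\in\mathcal T$, and every $V\subseteq K$ on which $s^j$ has no $*$. Replace $K$ by the intersection of the images of all injections consistent with the answers so far.

Appendices C and D choose the partitions and patterns.

## 5 Related Work and Scope

**Rounds and the direct predecessor.** Joshi et al. (2024) characterize nonadaptive and fully adaptive SQ recovery under product inputs. Anonymous (2027) treats each fixed number of batches. We take from that paper the closure formalism, the hidden-rung model, and the granting argument of Lemma A.1. Its energy estimate uses Parseval's identity under a product law. We replace that step by an estimate for arbitrary filters and input-dependent edits.

**Distribution design.** Random product biases make decision trees and low-dimensional functions tractable (Kalai et al., 2009; Cornacchia et al., 2025). Curricula help with parities (Cornacchia & Mossel, 2023). Medvedev et al. (2026) construct favorable training laws for parities and juntas and relate them to membership queries. The closest earlier lower bounds we know are those of Bshouty & Feldman (2002), who study SQs under learner-chosen product laws of limited bias and exploit the attenuation (1). Our lower bounds cover all designs of a given budget, with matching constructions for every fixed fully detectable finite-alphabet link and every fixed number of batches.

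**Analytic and combinatorial tools.** For filters, Lemma B.2 is a form of the level-$k$ inequality (O'Donnell, 2014). Related inequalities underlie the communication bounds of Dudeja & Hsu (2024). The overlap $\xi^2$ in Appendix E reflects the known extremal role of Hamming spheres (Ahlswede & Althöfer, 1994; Kirshner & Samorodnitsky, 2021). GroupEdit follows the idea of group testing with bounded test size (Gandikota et al., 2019). Universal families of patterns are a standard tool in nonadaptive junta learning (Damaschke, 2000).

**Scope.** All bounds concern SQ cost with a known link. We make no running-time claim for the consistency step of FaintPatterns. A query sees one labeled example, so it cannot compare labels before and after an edit, as local membership queries can (Awasthi et al., 2013). Filters do not see labels. The logarithmic gaps in Theorems 3.1 and 3.2 remain open.

## 6 Conclusion

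For fixed fully detectable links on finite alphabets, an intervention of budget $H$ replaces the dimension $n$ by $n/H$, up to the logarithmic factors stated above. Rounds and the available symbols determine the exponent. Designs on the natural alphabet keep the batch-leap width. Novel symbols can lower it by creating witnesses, and a passive design pays one unit of load for each novel position.

---

# Appendix

## A Proof Strategy and Notation

Each lower bound gives the learner the coordinates reached by a closure that is one unit too narrow. It then shows that the remaining witnesses contribute little to any query.

### A.1 The witness expansion

Put $\psi_a(x)=\mathbf 1\{x=a\}-\mu(a)$. This function is centered under $\mu$, and it is an indicator when $a$ is novel.

Möbius inversion of (3) gives $\rho(\cdot\mid x)=\sum_U\rho_{x_U}$. Averaging $\rho_z$ over any one coordinate $z_i\sim\mu$ gives zero. Therefore

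$$\rho(\cdot\mid x)=\sum_{U\subseteq[P]}\ \sum_{z\in\mathcal X^U}\rho_z\prod_{i\in U}\psi_{z_i}(x_i).$$

Write $\phi_z(x)=\int\phi(x,y)\rho_z(dy)$. The mean of a query is then

$$\sum_{U,z}\Delta_z,\qquad \Delta_z=\mathbb E\Big[\phi_z(X)\prod_{i\in U}\psi_{z_i}(X_{\iota(i)})\Big]. \tag{8}$$

Each $\rho_z$ has density at most $2^P|\mathcal X|^P$ in absolute value with respect to $\bar\rho$. A query of norm one thus has $\mathbb E\phi_z(X)^2\le C$.

### A.2 Granting carriers

The following is the oracle argument of Anonymous (2027), with an exceptional event added.

**Lemma A.1 (Granting).** *Let $\varnothing=S_0\subseteq\dots\subseteq S_R\subsetneq[P]$ and $n\ge P+10$. Draw $\iota$ uniformly. Let $\mathcal G$ be an event of probability at least $9/10$, determined by $\iota$ and the learner's coins.*

*For a query in batch $r$, let $\Delta$ be the sum of the terms of (8) with $U\not\subseteq S_r$. Suppose that every admissible unit-norm query determined by the coins and $\iota|_{S_{r-1}}$ satisfies $\mathbb E[\Delta^2\mathbf 1_{\mathcal G}]\le\beta$. Then a successful learner has $q/\tau^2\ge1/(3\beta)$.*

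*Proof.* Rescale the nonzero queries to norm one. In an ideal interaction, answer batch $r$ using only the terms with $U\subseteq S_r$. We may assume that the learner obeys its query and design restrictions on every sequence of answers.

By induction, batch $r$ is determined by the coins and $\iota|_{S_{r-1}}$. Markov's inequality shows that some ideal answer is illegal with probability at most $1/10+q\beta/\tau^2$. The ideal output depends only on the coins and $\iota|_{S_R}$. Given these, the support is uniform over at least ten possibilities.

The real oracle gives the ideal answer when it is legal, and the exact mean otherwise. The two interactions agree whenever all ideal answers are legal. Hence $2/3\le 1/5+q\beta/\tau^2$. ∎

## B Query Energy under Filtering and Editing

We use the martingale inequality $\|\sum_jD_j\|_u^2\le(u-1)\sum_j\|D_j\|_u^2$, valid for martingale differences and $u\ge2$ (Rio, 2009).

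**Lemma B.1 (Moments).** *Let $Q=\sum_{|S|=t}g_S(x_S)$, where each bounded function $g_S$ is centered under $\mu$ in each argument. Then, for $u\ge2$,*

$$\|Q\|_{L_u(\mu^n)}^2\le u^t\sum_S\|g_S\|_\infty^2.$$

*Proof.* The case $t=0$ is trivial. For $t\ge1$, the sums $D_j=\sum_{\max S=j}g_S$ are martingale differences. Given $x_j$, the sum $D_j$ has the same form with order $t-1$. Apply induction and the martingale inequality. ∎

**Lemma B.2 (Design energy).** *For any design, put $I=1+\log_+f(X^0)+d(X^0,X)$. Fix symbols $z_1,\dots,z_t$. Every square-integrable random variable $G$ satisfies*

$$\sum_{i_1,\dots,i_t\ \mathrm{distinct}}\Big(\mathbb E\Big[G\prod_{l=1}^t\psi_{z_l}(X_{i_l})\Big]\Big)^2\le C_t\,\mathbb EG^2\cdot\mathbb E\min\{I,n\}^t.$$

*Proof.* Assume $t\ge1$. Let $\alpha$ be a tensor of Euclidean norm one supported on distinct tuples. Put

$$Q(x)=\sum\alpha_{i_1\dots i_t}\prod_l\psi_{z_l}(x_{i_l}).$$

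By duality and Cauchy–Schwarz, it suffices to show $\mathbb EQ(X)^2\le C_t\mathbb E\min\{I,n\}^t$.

*Edits.* For $J\subseteq[t]$, contract each slot $l\in J$ of $\alpha$ with the vector $(\psi_{z_l}(x_i))_{i\le n}$. Let $M_J(x)$ be the Euclidean norm of the resulting tensor, so that $M_\varnothing=1$. Editing $d=d(X^0,X)$ coordinates moves each of these vectors by at most $\sqrt d$. Multilinearity gives

$$|Q(X)|\le\sum_{J\subseteq[t]}d^{(t-|J|)/2}M_J(X^0)\le 2^t\big(d+W(X^0)\big)^{t/2}, \tag{9}$$

where $W=\sum_{J\neq\varnothing}M_J^{2/|J|}$. This holds however the edits are chosen.

*Natural inputs.* Apply Lemma B.1 to each entry of the contracted tensor, and then apply the triangle inequality in $L_{u/2}$. This gives $\|M_J\|_u^2\le t!\,u^{|J|}$ under $\mu^n$. Hence $\|W\|_u\le C_tu$, and $\int e^{W/C}d\mu^n\le2$ for some $C$ depending only on $t$.

*Filtering.* Put $\Xi=(W/C-\log_+f)_+$. Then

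$$\mathbb Ee^{\Xi(X^0)}\le1+\int f\,e^{W/C-\log_+f}d\mu^n\le3. \tag{10}$$

All fixed moments of $\Xi(X^0)$ are therefore bounded. By (9), $Q(X)^2\le C_t(I+\Xi(X^0))^t$. Cauchy–Schwarz also gives $Q(X)^2\le n^t$. Take the smaller bound and use $I\ge1$. ∎

## C Curriculum Round Complexity

We prove Theorem 3.1. Write $k=k_R$.

**Lower bound.** Let $S_r$ be the result of $r$ curriculum waves of width $k-1$. Then $S_R\ne[P]$. A witness with $U\not\subseteq S_r$ has $t=|U\setminus S_{r-1}|\ge k$.

Condition on the coins and $\iota|_{S_{r-1}}$. This fixes the query and its design. Apply Lemma B.2 with

$$G=\phi_z(X)\prod_{i\in U\cap S_{r-1}}\psi_{z_i}(X_{\iota(i)}).$$

The placement of the $t$ fresh coordinates is uniform over at least $(n-P)^t$ tuples. Thus

$$\mathbb E_\iota\Delta_z^2\le C\,\mathbb E\min\{I/n,1\}^t\le C\,\mathbb E\min\{I/n,1\}^k. \tag{11}$$

A design of budget $H$ has $I\le3H$, and there are constantly many witnesses. Lemma A.1 applies with $\mathcal G$ the sure event and $\beta=C(H/n)^k$.

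**Upper bound.** Put $g=\max\{1,\lfloor H/(4e^2P^2)\rfloor\}$. Draw

$$M=\lceil8P^2\log n/\log(en/H)\rceil$$

independent partitions, each a uniformly permuted partition into $\lceil n/g\rceil$ groups of size at most $g$.

Two given coordinates share a group with probability at most $(g-1)/(n-1)\le H/(4e^2P^2n)$. By the binomial tail bound, they do so in at least $M/(4P^2)$ partitions with probability at most

$$(H/en)^{M/(4P^2)}\le n^{-2}.$$

We can therefore fix partitions in which every pair shares a group fewer than $M/(4P^2)$ times.

A probe edits at most $Pg\le H$ coordinates. Its label law belongs to the finite list of laws $\rho(\cdot\mid z_V)$. Queries of a small constant tolerance identify that law exactly.

A cell with no support coordinate is never flagged. An irrelevant coordinate is thus flagged in at most a quarter of the partitions, and never enters $K$.

Suppose $\iota(A)\subseteq K$. Let $(U,z)$ be a witness with $|U\setminus A|\le k$, and let $i\in U$ have $\iota(i)\notin K$. Since (3) is nonzero, some $V\subseteq U\setminus\{i\}$ has

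$$\rho(\cdot\mid z_V)\ne\rho(\cdot\mid z_{V\cup\{i\}}).$$

At least $7/8$ of the partitions separate all support coordinates. In each of them, these two laws come from probes that differ only in the cell of $\iota(i)$. Hence $\iota(i)$ enters $K$.

Each batch therefore completes at least one wave. The total number of queries is $O(M(n/g)^k)$, which is the claimed bound. ∎

## D Passive Round Complexity

We prove Theorem 3.2. Write $k=k_R^{\rm pas}$.

### D.1 Lower bound

For a witness $(U,z)$ with $N=N(z)$, define the input event

$$B=\{X_{\iota(i)}=z_i\text{ for all }i\in N\},$$

and let $\pi$ be its probability under the design.

The source input has no novel symbols, so $X$ has at most $H$. Since the design is independent of $\iota$, we have $\mathbb E_\iota\pi\le(H/n)^{|N|}$. Put $\pi_0=C_1(H/n)^{|N|}$, and let $\mathcal G$ be the event that $\pi\le\pi_0$ for every witness. For large $C_1$, Markov's inequality gives $\Pr(\mathcal G)\ge9/10$.

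Let $S_r$ be the result of $r$ passive waves of width $k-1$. Fix a witness with $U\not\subseteq S_r$, and put

$$A=S_{r-1},\qquad t_0=|U\setminus(A\cup N)|,\qquad t_1=|N\setminus A|.$$

Its passive load is $t_0+t_1+|N|\ge k$.

Condition on the coins and $\iota|_{A\cup N}$. If $\pi=0$, then $\Delta_z=0$. Otherwise, conditioning the design on $B$ gives a design with source density at most $e^H/\pi$ and at most $H$ edits. The integrand of $\Delta_z$ vanishes outside $B$. Lemma B.2 for the conditioned design bounds the average of $\Delta_z^2$ over the remaining placements by

$$C\pi^2\,\mathbb E[\phi_z^2\mid B]\Big(\frac{H+\log(1/\pi)}n\Big)^{t_0}=C\pi\Big(\frac{H+\log(1/\pi)}n\Big)^{t_0}\mathbb E[\phi_z^2\mathbf 1_B].$$

Suppose $\pi\le\pi_0$. Then $\log(1/\pi)\le P\log n+\log(\pi_0/\pi)$. We also have $H\ge\log n$, and $x(1+\log(1/x))^{t_0}$ is bounded on $(0,1]$. The last display is therefore at most

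$$C\pi_0(H/n)^{t_0}\,\mathbb E[\phi_z^2\mathbf 1_B].$$

Now average over $\iota|_{N\setminus A}$, on which the query does not depend. For each fixed $X$, the event $B$ has probability at most $(H/(n-P))^{t_1}$. Altogether,

$$\mathbb E[\Delta_z^2\mathbf 1_{\mathcal G}]\le C(H/n)^{|N|+t_0+t_1}\le C(H/n)^k.$$

Lemma A.1 completes the proof. ∎

### D.2 Upper bound

**Patterns.** Fix a natural symbol $a_0$. Draw $M=\lceil C\log n\rceil$ uniform patterns. Union bounds show that, with positive probability, both of the following hold.

- Every assignment to every $2P$ coordinates occurs in some pattern.
- For all $j\ne j'$, at least $cn$ coordinates have $s^j_i=a_0$ and $s^{j'}_i=*$.

Fix such patterns.

**Budget.** Let $\mu_{\min}$ be the least positive mass of $\mu$. Take $n\lambda^2=\min\{\mu_{\min}/4,e^{-2}\}H$. To generate $\nu_j$, first tilt the coordinates where $s^j$ is natural. Then overwrite each coordinate where $s^j$ is novel, independently with probability $\lambda^2$.

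The density $f_j$ of the tilt satisfies

$$\int f_j^2\,d\mu^n\le e^{n\lambda^2/\mu_{\min}}\le e^{H/4}.$$

Under the tilt, $f_j>e^{H/2}$ thus has probability at most $e^{-H/4}$. More than $H$ edits occur with probability at most $(en\lambda^2/H)^H\le e^{-H}$.

Condition the tilt on $f_j\le e^{H/2}$, and cancel the edits when there are more than $H$. Each component now has budget $H$, and so does the mixture. The truncation changes each component by $e^{-\Omega(H)}$ in total variation.

**Query means.** The second pattern property bounds the Hellinger affinity of $\nu_j$ and $\nu_{j'}$ by $(1-c\lambda^2)^{cn}=e^{-\Omega(H)}$. So $\hat\jmath$ identifies the component except with probability $Me^{-\Omega(H)}$.

Let $F_\iota(s,V,E)$ be the probability of $Y\in E$ when $X_V=s_V$ and the other coordinates are independent with laws $\mu_{s_i}$. The query (7) is bounded by $CMn^P$. For $H\ge C\log n$ with $C$ large, its mean is therefore

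$$F_\iota(s^j,V,E)+O(n^{-2P}).$$

Its norm is at most $C\sqrt M\lambda^{-v}$, where $v$ counts the novel entries of $s^j_V$. Take $\tau=c'\lambda^k/\sqrt M$ for a small constant $c'$.

**One batch completes a wave.** The true injection $\iota$ is always consistent, so $K\subseteq\iota([P])$. The set of consistent injections shrinks, so $K$ only grows.

Suppose $\iota(A)\subseteq K$. Let $(U,z)$ have passive load at most $k$, and let $i_0\in U\setminus A$. We show that the batch eliminates every $\iota'$ whose image omits $\iota(i_0)$.

Since $\rho_z\ne0$, there are $A'\subseteq U\cap A$ and $E\in\mathcal T$ with

$$\gamma=\sum_{J\subseteq U\setminus A}(-1)^{|U\setminus A|-|J|}\rho(E\mid z_{A'\cup J})\ne0.$$

Only finitely many such numbers arise, so $|\gamma|\ge c$.

Put $V=\iota(A')$. Consider the following settings of a pattern on the union of the two images:

- $s_{\iota(i)}=z_i$ for $i\in A'$;
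- $s_{\iota(i)}\in\{z_i,*\}$ for $i\in U\setminus A$;
- $s=*$ on the rest of the union.

By (6), the alternating sum of $F_\iota(s,V,E)$ over these settings equals

$$\gamma\prod_{i\in U\setminus A}w_{z_i}=\gamma\lambda^{m},\qquad m=|U\setminus A|+|N(z)\setminus A|.$$

So two settings that differ only at $\iota(i_0)$ have $F_\iota$ values at least $2^{-P}|\gamma|\lambda^m$ apart. They have the same $F_{\iota'}$ value. At one of them, $|F_\iota-F_{\iota'}|\ge c\lambda^m$. This setting occurs in some pattern $s^j$.

For the query $\phi_{j,V,E}$ we have $v\le|N(z)\cap A|$, and hence $m+v\le k$. Its permitted error is at most $Cc'\lambda^{k-v}\le Cc'\lambda^m$. Also $\lambda^m\ge\lambda^{2P}\ge n^{-P}$, so the $O(n^{-2P})$ terms are negligible. For small $c'$, no answer is legal for both $\iota$ and $\iota'$.

After $R$ batches, $K$ is the support. There are $O(M)$ queries, so the cost is $O(M^2\lambda^{-2k})$. ∎

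## E The Sharp Base at Growing Width

### E.1 Overlaps and random parities

**Lemma E.1 (Overlap).** *Fix $\theta>\xi^2$. Let $X,X'$ be independent draws from a law on $\{\pm1\}^n$ with $\max_x\nu(x)\le e^{-nh(\xi)}$. Then $|\langle X,X'\rangle|\le\theta n$ except with probability $e^{-\Omega(n)}$, uniformly in $\nu$.*

*Proof.* Put $m_i=\mathbb E[X_i\mid X_{<i}]$, and define $m_i'$ likewise. The variables

$$D_i=-\log\nu(X_i\mid X_{<i})-h(m_i)$$

are martingale differences with $\mathbb E[e^{|D_i|/2}\mid X_{<i}]\le2$. Their conditional moment generating functions are therefore at most $e^{Cu^2}$ for $|u|\le1/4$.

Since $-\log\nu(X)\ge nh(\xi)$, Chernoff's bound gives, for any fixed $\varepsilon>0$,

$$\frac1n\sum_ih(m_i)\ge h(\xi)-\varepsilon$$

except with exponentially small probability. The function

$$h(\sqrt v)=\log2-\sum_{j\ge1}\frac{v^j}{2j(2j-1)}$$

is concave and strictly decreasing. For small $\varepsilon$, Jensen's inequality gives $n^{-1}\sum m_i^2\le(\theta+\xi^2)/2$. The same holds for $m'$, and hence for $n^{-1}|\sum m_im_i'|$.

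Finally, the variables $X_iX_i'-m_im_i'$ are bounded martingale differences. Azuma's inequality finishes the proof. ∎

**Lemma E.2 (Random parity).** *Fix $\theta\in(0,1)$. Let $w\in\{\pm1\}^{n}$ satisfy $|\sum_iw_i|\le\theta n$. Let $S$ be a uniform $t$-subset, where $t\to\infty$ and $t=o(n)$. Then $|\mathbb E_S\chi_S(w)|\le\theta^te^{o(t)}$, uniformly in $w$.*

*Proof.* With $d=|\sum_i w_i|$,

$$\prod_i(1+w_iu)=(1-u^2)^{(n-d)/2}(1\pm u)^d.$$

For every $r>0$, the coefficient of $u^t$ has magnitude at most $r^{-t}e^{nr^2/2+\theta nr}$. Take $r=t/(\theta n)$. Divide by $\binom nt\ge(n-t)^t/t!$ and use $t!\le et(t/e)^t$. The result is at most

$$et\,\theta^t(1-t/n)^{-t}e^{t^2/(2\theta^2n)}=\theta^te^{o(t)}.\qquad∎$$

### E.2 Proof of Theorem 3.4

Put $\ell=\lceil D/R\rceil$. Here $\bar\rho$ is the equal mixture of $N(a,\sigma^2)$ and $N(-a,\sigma^2)$. The label density given $x$, relative to $\bar\rho$, is

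$$1+\frac{\tanh(ay/\sigma^2)}D\sum_{t=1}^D\chi_{A_t}(x). \tag{12}$$

**Lower bound.** Let $S_r$ consist of the first $r(\ell-1)$ latent blocks. Since $R(\ell-1)<D$, the set $S_R$ is proper.

In batch $r$, condition on the coins and the placement of $S_{r-1}$. Each omitted rung contributes $D^{-1}\mathbb E[G(X)\chi_S(X)]$, where $G$ is fixed and $\mathbb EG^2\le1$. The set $S$ is a uniform subset of the ungranted coordinates, of a fixed size between $b\ell$ and $bD$.

For independent draws $X,X'$ from the design, put $\mathcal K=\mathbb E_S[\chi_S(X)\chi_S(X')]$. Then

$$\mathbb E_S\big(\mathbb E[G\chi_S]\big)^2=\mathbb E[G(X)G(X')\mathcal K]\le(\mathbb E\mathcal K^2)^{1/2}.$$

Fix $\theta\in(\xi^2,1)$. Apply Lemma E.1 with a parameter between $\xi^2$ and $\theta$. Removing the granted coordinates changes the overlap by $o(n)$. Lemma E.2 on the remaining coordinates gives

$$(\mathbb E\mathcal K^2)^{1/2}\le\theta^{b\ell}e^{o(b)}+e^{-\Omega(n)}\le\theta^{b\ell}e^{o(b)}.$$

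Lemma A.1 yields $q/\tau^2\ge\theta^{-b\ell}e^{-o(b)}$. Let $\theta\downarrow\xi^2$.

**Upper bound.** Fix $\zeta\in(0,\xi)$ and put $M=\lceil2b\log_2(n+1)\rceil+2$. With positive probability, $M$ uniform sign patterns have both of the following properties.

- They are pairwise at distance at least $n/4$.
- No nonempty set of size at most $2b$ has parity $+1$ on all of them.

By the second property, the values $\chi_B(s^j)$ determine any $b$-set $B$.

Let $\nu_j$ be the product law with mean $\zeta s^j$. Since $h(\zeta)>h(\xi)$, the event $\nu_j(X)\le e^{-nh(\xi)}/2$ has probability $1-e^{-\Omega(n)}$. Condition each component on its event and mix uniformly. This design is admissible. The maximum-likelihood index $\hat\jmath(X)$ identifies the component except with probability $e^{-\Omega(n)}$.

Suppose $B_1,\dots,B_p$ are known, with $A_0=\varnothing$. For each $j$, query

$$M\,\mathbf 1\{\hat\jmath(x)=j\}\,\mathrm{sign}(y)\,\chi_{A_p}(x).$$

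Its norm is at most $M$. Let $\kappa=2\Phi(a/\sigma)-1\ne0$, where $\Phi$ is the standard normal distribution function. The mean of the query is

$$\frac\kappa D\sum_{t=1}^D\zeta^{b|t-p|}\chi_{A_t\triangle A_p}(s^j)+O(e^{-cn}).$$

Take $\tau=|\kappa|\zeta^{b\ell}/(4DM)$ and subtract the known terms $t\le p$. For large $n$ we have $\zeta^b\le1/4$. Each remaining term is then at least three times the total magnitude of the later terms. Since $b=o(n)$, the total error is at most $|\kappa|\zeta^{b\ell}/(2D)$.

The signs for $p<t\le\min\{p+\ell,D\}$ can therefore be read off and subtracted in order. Products of consecutive signs give $\chi_{B_t}(s^j)$, which determine the blocks.

After $R$ batches all blocks are known. The cost is $O(M^3\zeta^{-2b\ell})$, and $M^3=e^{o(b)}$ because $b/\log\log n\to\infty$. Let $\zeta\uparrow\xi$. ∎

## F Averaged Budgets and Infinite Alphabets

### F.1 Proof of Proposition 3.5

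**Lower bound.** Put $m=\min\{p,k_R\}$. Then

$$\mathbb E\min\{I/n,1\}^{k_R}\le\mathbb E(I/n)^m\le(2H/n)^m.$$

Apply (11) and Lemma A.1.

**Upper bound.** If $p\ge k_R$, use GroupEdit. Otherwise, start from one batch of GroupEdit with budget $n$ and width $P$. It recovers the support with $O(\log n)$ probes.

Dilute each probe by applying its edits only with probability $w=(H/n)^p$. This meets the moment budget. Let $B$ be the event that $X$ shows the prescribed symbols. Its probability $\pi\ge w$ is known. Given $B$, the input has exactly the undiluted law. The query $\mathbf 1_B(x)\mathbf 1_E(y)/\pi$ thus has the required mean and norm at most $w^{-1/2}$. Tolerance $c\sqrt w$ suffices.

**Divergence budgets.** Without novel symbols, overwriting $d$ fixed coordinates has the same law as conditioning on their values. This is a filter of budget $d\log(1/\mu_{\min})$.

For KL, we have $\mathbb E_\nu\log_+f\le\mathrm{KL}(\nu\|\mu^n)+1$, so the lower bound for $p=1$ applies. By convexity, dilution with $w=cH/n$ meets the KL constraint.

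For $\chi^2$, Markov's inequality gives $\nu(\log f>H+u)\le e^{-u}$. The lower bound for $p=k_R$ therefore applies with budget $CH$. GroupEdit with $cH$ edits, viewed as a family of filters, meets the constraint. ∎

### F.2 Proof of Proposition 3.6

**Part (i).** Write $L=\sum_UL_U$, where $L_U(y,z)$ is the density of (3). Each $L_U$ is bounded and centered in each input argument. For nonempty $U$, it is nonzero exactly when $U$ is detectable.

For the lower bound, repeat Appendix C. Fix an omitted detectable set $U$ with $t$ fresh coordinates. By duality, the sum of its squared contributions over fresh placements is at most $\sup_{\|\alpha\|=1}\mathbb E_{\nu\otimes\bar\rho}Q_\alpha^2$. Here

$$Q_\alpha(x,y)=\sum_{\text{fresh placements}}\alpha_\iota L_U(y,x_{\iota(U)}).$$

Under $\mu^n\otimes\bar\rho$, condition on $y$ and the carrier values. Lemma B.1 gives $\|Q_\alpha\|_u\le Cu^{t/2}$. The argument of (10), with $W=|Q_\alpha|^{2/t}$, then gives $\mathbb E_{\nu\otimes\bar\rho}Q_\alpha^2\le CH^t$. This proves the lower bound for curricula, and hence for passive learners.

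For the upper bounds, each nonzero $L_U$ has nonzero integral over some measurable rectangle. Partition the alphabet by the input sides of these finitely many rectangles, and discard null cells. Averaging over the cells commutes with (3), so the resulting finite link has the same detectable sets. Run the two algorithms on this link. As in Appendix F.1, GroupEdit with $cH$ edits can be realized by filters. FaintPatterns is already a filter, because no cell is novel.

**Part (ii).** Let a symbol be an independent pair $(t,\omega)$. Here $\Pr(t=j)=3\cdot4^{-j}$ for $j\ge1$, and $\omega\in\{0,1\}^{\mathbb N}$ is uniform. The label agrees with $\omega_1\oplus\dots\oplus\omega_P$ on its first $t_1$ bits. Its other bits are fresh and uniform.

The label is independent of any $P-1$ latent coordinates, but not of all $P$. Hence only $[P]$ is detectable. Moreover, $\|L\|_2^2=\mathbb E2^{t_1}=3$.

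Put $m=\lceil(P+2)\log_2n\rceil$. The design chooses a uniform ambient coordinate and conditions on its value of $t$ being at least $m$. Its density is at most $4^{m-1}$, so its budget is $O(\log n)$.

Say that a $P$-set *matches* if the XOR of its strings agrees with the label on the first $m$ bits. The true support matches with probability at least $1/n$. Every other $P$-set contains an irrelevant coordinate and matches with probability $2^{-m}$. The probability of any false match is thus at most $n^{-2}$.

Encode $P$-sets by $O(\log n)$ signs. For each position of the encoding, query that sign of the unique matching set, with value zero if there is no unique match. The mean has the correct sign and magnitude at least $1/n-2/n^2$. These queries are bounded by one, so tolerance $1/(2n)$ recovers the support at cost $O(n^2\log n)$. ∎
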